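# The Optimal Speedup over Random Sampling in Agnostic Time-Constrained Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that labeled data are plentiful but noisy, and that classifiers can only be obtained from a black-box learner that takes time $m^k$ on $m$ examples. If the learner minimizes empirical error, training it on a random sample reaches excess error $\varepsilon$ in time of order $\varepsilon^{-2k}$. Filho, Laber, Lazera and Molinaro asked whether a teacher that selects the examples can do better, and proved a speedup for noise-free thresholds on the line.

We show that a polynomial speedup exists for every class of finite VC dimension, under arbitrary noise. If the learner's class has covering numbers $O(r^{-d})$, a teacher that does not know the class reaches excess error $\varepsilon$ in time $\tilde O(\varepsilon^{-2k(d+1)/(d+2)})$. It sends only unweighted examples with their true labels and returns one model built by the learner. For $k\ge2$ the bound includes all of the teacher's own work. We also prove that no teacher achieves a smaller exponent when $d>k-1$. The main tool is a random walk on training sets that makes the learner reveal a cover of its near-optimal hypotheses, in a number of calls nearly linear in the covering number.

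## 1 Introduction

When examples are cheap and training is expensive, one has to decide which examples to train on. Filho, Laber, Lazera and Molinaro [7] formalized this as the Time Constrained Learning task (TCL). A teacher has labeled data from a distribution $\mu$, a learner $\mathcal L$ and a time limit. It may train $\mathcal L$ repeatedly and evaluate the resulting models, and it must output one of them. It does not know the learner's hypothesis class $\mathcal H$.

Their motivating question was whether such a teacher can beat random sampling. They proposed the teacher TCT, which mixes random and misclassified examples, and found that it often does so on real datasets. Their proof of a speedup, however, covers only realizable thresholds. In the agnostic case, which is the case of their experiments, their bound is that of random sampling plus a bias term. This leaves the following question.

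> *When the labels are noisy and the learner is a black box, how much faster than random sampling can a teacher be?*

The difficulty is circular. To build a small training set that represents $\mu$ better than a random one, the teacher needs to know $\mathcal H$. It can learn about $\mathcal H$ only by paying for training.

### 1.1 Our contributions.

We answer the question in the model of [7], where the learner is an arbitrary empirical risk minimizer (ERM). Let $d$ be the exponent of the covering numbers of $\mathcal H$ under $\mu$. One can always take $d$ to be the VC dimension. The table gives the worst-case training time needed for excess error $\varepsilon$.

| Teacher | Training time |
|---|---|
| Random sampling | $\Theta(\varepsilon^{-2k})$ |
| Our black-box teacher (Theorem 1) | $\tilde O(\varepsilon^{-2k(d+1)/(d+2)})$ |
| Any black-box teacher, $d>k-1$ (Theorem 2) | at least $\varepsilon^{-2k(d+1)/(d+2)+\gamma}$, for every $\gamma>0$ |
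| A teacher that knows $\mathcal H$ [8] | $\tilde O(\varepsilon^{-k})$ |

Thus random sampling is polynomially suboptimal in the worst case for every nontrivial VC class, and ignorance of the class also has a polynomial price.

The analysis in [7] treats classification and the teacher's computation as free. For $k\ge2$ our upper bound holds even when they are charged, while our lower bounds hold even when they are free. We also show that, in terms of the VC dimension $V$ alone, the best possible saving in the exponent is $\Theta_k(1/V)$ (Theorem 3).

### 1.2 Related work.

Dasgupta et al. [4] and Cicalese et al. [2] teach black-box learners through online set cover. They compare the number of examples sent with an optimal teaching set for the given dataset, and do not obtain agnostic rates in $\varepsilon$. Boosting needs only small ERM calls in the realizable case, as in Høgsgaard [10], but it outputs a vote of many models.

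Hanneke et al. [8] show that some subset of $m$ examples gives any ERM over a VC class excess error $O(\log m/m)$. Discrepancy theory gives subsets of size $\tilde O(\varepsilon^{-2V/(V+1)})$ that preserve all errors up to $\varepsilon$ [14]; see also [3, 12]. These constructions use explicit knowledge of the class. Our balancing phase uses the self-balancing walk of Alweiss, Liu and Sawhney [1], applied to repeated halving as by Dwivedi and Mackey [6].

Covers can be extracted from a learner by feeding it the labelings of a sample [11]. The vertices of a 0/1-polytope can be listed with few optimization calls each [15]. These methods use false labels or signed weights, and their cost follows the number of label patterns, which can far exceed the covering number.

Our exploration phase has the form of the backtracking tree walk of Sinclair and Jerrum [17], and its total weight is bounded by Shtarkov sums [16]. To our knowledge, their use to explore an ERM's class is new. Hiding one hypothesis behind unfavorable tie-breaking is a standard device in oracle lower bounds; see for example [5].

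## 2 A Teacher for Agnostic Time-Constrained Learning

Our teacher, Explore and Balance (EB), rests on three principles.

- **P1.** A training set can be chosen so that every model already seen has almost its true error on it.
- **P2.** For a hypothesis at distance $r$ from such a model, the sampling noise then drops from $\sqrt{1/m}$ to about $\sqrt{r/m}$.
- **P3.** If the mistakes of a model $g$ are slightly underrepresented in a sample, minimizing empirical error is approximately maximum likelihood estimation of $g$.

By P1 and P2, the teacher needs an $r$-cover of the near-optimal hypotheses. It must obtain this cover from small calls.

**Example 1.** Suppose that the cover has $r^{-d}$ members and that the final training set has $r/\varepsilon^2$ examples. Discovering each member with a call of that size uses $r^{1-d}/\varepsilon^2\ge1/\varepsilon^2$ examples in total, as many as random sampling.

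Principle P3 lets us spend only $\tilde O(1/r)$ examples per member.

The teacher works on a pool $P$ of $n$ examples. Let $\ell_g(z)\in\{0,1\}$ indicate that $g$ errs on $z$, and let $\mathrm{err}_P(g)$ be its average over $P$. Define
$$p_g(z)=\frac{1-\lambda\ell_g(z)}{Z_g},\qquad Z_g=1-\lambda\,\mathrm{err}_P(g).$$
A *draw from $p_g$* picks $z\in P$ with probability $p_g(z)/n$. For a sequence $S$, let $p_g(S)$ be the product of $p_g(z)$ over its entries.

The inputs are $\varepsilon,\delta\in(0,1)$, a bound $V\geq1$ on the VC dimension, a scale $r\in[\varepsilon,1]$ and a cover size $N$. With $C$ a sufficiently large absolute constant, the parameters are as follows.

- $n$ is the least power of two that is at least $C(V+\ln(1/\delta))/\varepsilon^2$.
- $\Lambda=\lceil CV\ln(2n/\delta)\rceil$, $\lambda=1/(2\Lambda)$, $\Gamma=12\Lambda$ and $r'=96\Lambda^2r$.
- $m_0=0$ and $m_j=m_{j-1}+b_j$, where $b_j=\max\{1,\lfloor m_{j-1}/\Lambda^2\rfloor\}$. The index $J$ is the first with $m_J\ge\Lambda/r$.
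- $K=1+3\Lambda\lceil CNJ^2\rceil$.
- $\bar m$ is the least power of two that is at least $\max\{64\Gamma^2/r^2,\ 8\Gamma\sqrt K/\varepsilon,\ 1600\,\Gamma^2r'/\varepsilon^2\}$.

**Algorithm 1 (EB).**

1. Draw $P$ from $\mu$. Train on one arbitrary example, call the result $\mathcal L(\emptyset)$, and set $U=\{\mathcal L(\emptyset)\}$.
2. *Explore.* Run $3\Lambda$ walks of $\lceil CNJ^2\rceil$ steps, each starting from the empty sequence. At a sequence $S$ of length $m_j$, toss a fair coin.
   - On heads, if $j<J$, let $g=\mathcal L(S)$ and append $b_{j+1}$ independent draws from $p_g$ to obtain $S'$. Train on $S'$, add the model to $U$, and store $R(S')=p_{\mathcal L(S')}(S')/p_g(S')$. Move to $S'$ with probability $\min\{1,R(S')\}$.
   - On tails, if $j>0$, truncate $S$ to length $m_{j-1}$ with probability $\min\{1,1/R(S)\}$.
   - In all other cases, stay at $S$.
3. *Balance.* Set $Q=P$. While $|Q|>\bar m$, halve $Q$ as follows.
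   - Split $Q$ into pairs $(z_i,z_i')$, $i=1,\dots,s$. With $\mathbf e_i$ the $i$-th unit vector of $\mathbb R^s$, put
   $$v_i=\Big(K^{-1/2}\big(\ell_g(z_i)-\ell_g(z_i')\big)_{g\in U},\ \mathbf e_i\Big),\qquad w_0=0.$$
   - For $i=1,\dots,s$, let $\alpha_i=\langle w_{i-1},v_i\rangle/\Gamma$, and abort if $|\alpha_i|>1$. Draw $\sigma_i\in\{\pm1\}$ with mean $-\alpha_i$ and set $w_i=w_{i-1}+\sigma_iv_i$. Keep $z_i$ if $\sigma_i=1$, and keep $z_i'$ otherwise.
4. Return $\mathcal L(Q)$.

Two points about the algorithm are worth noting.

- The models of the prefixes of $S$ are kept on a stack, so each step makes at most one call. Hence $|U|\le K$.
- The inputs need not be known. Given only a time limit $T$, try all powers of two up to $T$ for $V,1/\varepsilon,1/r,N$. Give each run an equal share of the time, and compare the outputs on fresh data. Under the assumptions below, this costs a polylogarithmic factor.

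## 3 Theoretical Analysis

We study binary classification under the assumptions of [7], with a pure power as the training time.

(i) The teacher can draw arbitrarily many labeled examples from $\mu$.

(ii) A call on $m$ examples, counted with multiplicity, takes time $m^k$, where $k$ is a positive integer.

(iii) The learner returns a member of $\mathcal H$ with the fewest mistakes on its input. Ties are broken by an arbitrary fixed rule.

(iv) Sampling, classification and the teacher's computation take no time.

The *excess error* of $h$ is $\mathrm{err}(h)-\inf_{g\in\mathcal H}\mathrm{err}(g)$, where $\mathrm{err}$ is the error under $\mu$. We make no assumption on the noise.

Let $\mathcal N(r)$ be the least size of a subset of $\mathcal H$ such that every hypothesis disagrees with some member of the subset with probability at most $r$. An instance has *entropy exponent* $d\ge1$ if
$$\mathcal N(r)\le(30/r)^d\qquad\text{for all } r\in(0,1].$$
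Any larger constant could replace 30. Haussler [9] proved that VC dimension $V$ implies $\mathcal N(r)\le e(V+1)(2e/r)^V\le(30/r)^V$ for every $\mu$.

Random sampling needs $\Omega(\varepsilon^{-2})$ examples in the worst case as soon as two hypotheses disagree at some point. To see this, put all the mass on that point and give its label a bias of $\varepsilon$.

**A polynomial speedup for every class.** The notation $\tilde O$ hides polynomials in $V$, $\log(1/\varepsilon)$ and $\log(1/\delta)$. Where $d$ appears, it also hides a constant depending on $d$.

**Theorem 1.** *Suppose that $\mathcal H$ has VC dimension at most $V$ and that $\mathcal N(r)\le N$. With probability at least $1-\delta$, EB returns a model with excess error at most $\varepsilon$. Over all calls it sends*
$$\tilde O\big(N/r+r/\varepsilon^2+1/r^2\big)$$
*examples. It also uses $\tilde O(N/\varepsilon^2)$ samples, classifications and arithmetic operations.*

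*In particular, for entropy exponent $d$, the choice $r=\varepsilon^{2/(d+2)}$ and $N=\lceil(30/r)^d\rceil$ gives time*
$$\tilde O\big(\varepsilon^{-2k(d+1)/(d+2)}\big).$$
*If $k\ge2$, this remains true when (iv) is replaced by a unit charge for each sample, classification and arithmetic operation.*

The proof uses one lemma for each phase. In both, the pool is fixed and $\Delta(g,h)$ is the fraction of $P$ on which $g$ and $h$ disagree. Call $h\in\mathcal H$ *good* if $\mathrm{err}_P(h)\le\min_g\mathrm{err}_P(g)+r$. The lemmas are proved in Appendices A.1 and A.2.

**Lemma 1 (Exploration).** *Suppose that $\mathcal H$ has a $2r$-cover of size $N$ with respect to $\Delta$. With probability at least $1-e^{-\Lambda}$, every good hypothesis is within distance $r'$ of a member of $U$.*

**Lemma 2 (Balancing).** *Suppose that every good hypothesis is within distance $r'$ of a member of $U$. With probability at least $1-e^{-\Lambda}$, Step 3 does not abort and $\mathrm{err}_P(\mathcal L(Q))\le\min_g\mathrm{err}_P(g)+\varepsilon/2$.*

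*Proof of Theorem 1.* For a family of sets of VC dimension $v$, a sample of size $O((v+\ln(1/\delta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon$, with probability at least $1-\delta$ [18]. The error sets and the pairwise disagreement sets of $\mathcal H$ form a family of VC dimension $O(V)$. So with probability at least $1-\delta/2$, the pool estimates all of them within $\varepsilon/4$.

On this event, an $r$-cover under $\mu$ is a $2r$-cover under $\Delta$. The two lemmas then give excess error at most $\varepsilon$, and they fail with probability at most $2e^{-\Lambda}\le\delta/2$.

Since $1/r\le n\le e^\Lambda$, we have $J=O(\Lambda^2\ln(\Lambda/r))=O(\Lambda^3)$, and so $K=\tilde O(N)$. Also $m_J\le2\Lambda/r$. The number of examples sent is at most
$$Km_J+\bar m=\tilde O\big(N/r+1/r^2+\sqrt N/\varepsilon+r/\varepsilon^2\big),$$
and $2\sqrt N/\varepsilon\le N/r+r/\varepsilon^2$. A step of a walk uses $O(n+m_J)$ other operations, and all the halvings together use $O(Kn)$. The total is $\tilde O(N/\varepsilon^2)$.

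Finally, put $M=\varepsilon^{-2(d+1)/(d+2)}$. For the stated $r$ and $N$, we have $N/r=O(M)$, $r/\varepsilon^2=M$ and $1/r^2\le M$. Since $m^k$ is superadditive, training takes time $\tilde O(M^k)$. The remaining work is $\tilde O(M^2)$, because $N/\varepsilon^2=(N/r)(r/\varepsilon^2)$. ∎

**The exponent is optimal.** The next two theorems apply to all adaptive randomized teachers that output a model returned by the learner. The teacher may know $\mu$, send any examples from its support, and evaluate the returned models everywhere. The proofs are in Appendices A.3–A.5.

**Theorem 2.** *Let $d\ge1$, $d>k-1$ and $\gamma>0$. There is a constant $V$ such that the following holds for all sufficiently small $\varepsilon$. For every teacher with time limit*
$$T\le\varepsilon^{-2k(d+1)/(d+2)+\gamma},$$
*there is an instance with entropy exponent $d$ and VC dimension at most $V$ on which the teacher achieves excess error at most $\varepsilon$ with probability at most $1/10$.*

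Taking $d=V$ in Theorem 1 saves $2k/(V+2)$ in the exponent for every class of VC dimension $V$. For fixed $k$, this is the right order.

**Theorem 3.** *Let $V\ge30k$ and let $\varepsilon$ be sufficiently small. For every teacher with time limit $T\le\varepsilon^{-2k+30k^2/V}$, there is an instance of VC dimension at most $V$ on which the teacher achieves excess error at most $\varepsilon$ with probability at most $1/10$.*

## 4 Concluding Remarks

For $d>k-1$, the optimal exponent of agnostic time-constrained learning with a black-box ERM is $2k(d+1)/(d+2)$.

Some restriction on $k$ is necessary. One can run only the exploration phase, at a scale for which $r'\le\varepsilon/2$, and return the best member of $U$. This takes time $\tilde O(\varepsilon^{-d-k})$, which is faster when $k>d+2$. The exact exponent for $d\le k-1$ remains open.

Our results are worst-case and asymptotic, and we have not optimized the constants or the logarithmic factors. Extending them to learners that minimize a surrogate loss is a natural next step.

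## A Proofs of Section 3

In Appendices A.1 and A.2 we identify hypotheses that agree on $P$. By Sauer's lemma there are then at most $(n+1)^V\le e^\Lambda$ hypotheses.

### A.1 Proof of Lemma 1

Put $\Phi(S)=p_{\mathcal L(S)}(S)$. The walk has stationary weights $n^{-|S|}\Phi(S)$. We show that their sum is $\tilde O(N)$, and that the effective resistance from the empty sequence to the sequences revealing a given good hypothesis is $\tilde O(1)$.

We use throughout that $1/2\le p_g(z)\le2$, that $\lambda rm_J\le1$, and that
$$|\ln Z_g-\ln Z_h|\le2\lambda\,|\mathrm{err}_P(g)-\mathrm{err}_P(h)|\le2\lambda\Delta(g,h).$$
For $m\ge1$, define $r_m=24\Lambda/(\lambda^2m)$. Note that $r_{m_J}\le r'$.

**Claim 1.** *Let $m\le m_J$ and let $h$ be good.*

*(a) $\Phi(S)\ge e^{-2}p_h(S)$ for every $S\in P^m$.*

*(b) $n^{-m}\sum_{S\in P^m}\Phi(S)\le e^{13}N$.*

*(c) If $S$ consists of $m\ge1$ independent draws from $p_h$, then $\Pr[\Delta(\mathcal L(S),h)>r_m]\le e^{-\Lambda}$.*

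*(d) $\mathbb E_{z\sim p_h}[p_h(z)/p_g(z)]\le1+80\lambda^2\Delta(g,h)$ for every $g$.*

*Proof.* (a) Let $g=\mathcal L(S)$. It makes no more mistakes on $S$ than $h$ does, so $p_g(S)/p_h(S)\ge(Z_h/Z_g)^m$. Since $\mathrm{err}_P(g)\ge\mathrm{err}_P(h)-r$, this is at least $e^{-2\lambda rm}\ge e^{-2}$.

(b) Let $c$ be a center of the cover, and let $G_c$ be the set of hypotheses within $2r$ of it. For $g\in G_c$, the inequality $(1-\lambda)^\Lambda\ge1/2$ gives
$$\big(p_g(z)/p_c(z)\big)^\Lambda\le e^{2r}\big(1+|\ell_g(z)-\ell_c(z)|\big).$$
Under $p_c$ the right side has mean at most $e^{2r}(1+4r)\le e^{6r}$. By Jensen's inequality and $rm\le2\Lambda$,
$$n^{-m}\sum_S\max_{g\in G_c}p_g(S)=\mathbb E_{S\sim p_c^m}\max_{g\in G_c}\frac{p_g(S)}{p_c(S)}\le\big(e^\Lambda e^{6rm}\big)^{1/\Lambda}\le e^{13}.$$
Now sum over the centers.

(c) Fix $g$. Let $x$ be the fraction of $P$ on which only $g$ errs, and let $y$ be the fraction on which only $h$ errs. Then $x-y\ge-r$ and $x+y=\Delta(g,h)$. Define $\tau\in[\lambda/2,\lambda]$ by $(1-\tau)^2=1-\lambda$. We have
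$$\begin{aligned}
\mathbb E_{z\sim p_h}(1-\tau)^{\ell_g(z)-\ell_h(z)}
&=1-\frac{\tau}{Z_h}\big(x-(1-\tau)y\big)\\
&=1-\frac\tau{Z_h}\Big(\big(1-\tfrac\tau2\big)(x-y)+\tfrac\tau2(x+y)\Big)\\
&\le\exp\big(2\lambda r-\lambda^2\Delta(g,h)/8\big).
\end{aligned}$$
If $\mathcal L(S)=g$, the product of $(1-\tau)^{\ell_g-\ell_h}$ over $S$ is at least 1. When $\Delta(g,h)>r_m$, Markov's inequality bounds the probability of this by $e^{2-3\Lambda}$. A union bound over $g$ gives (c).

(d) The left side equals $1+n^{-1}\sum_z(p_h(z)-p_g(z))^2/p_g(z)$. The bound follows from $p_g\ge1/2$ and
$$|p_h(z)-p_g(z)|\le2\lambda|\ell_h(z)-\ell_g(z)|+4\lambda\Delta(g,h).\qquad∎$$

The sequences of lengths $m_0,\dots,m_J$ form a tree under truncation. Let $\pi(S)=n^{-|S|}\Phi(S)$. Consider a sequence $S'$ of length $m_j$ with parent $S$, and let $g=\mathcal L(S)$. By the definition of the walk,
$$\pi(S)\Pr[S\to S']=\tfrac12n^{-m_j}\min\{p_g(S'),\Phi(S')\}=\pi(S')\Pr[S'\to S].$$
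So the walk is reversible, and this common value $c(S')>0$ is the conductance of the edge above $S'$. By Claim 1(b), $\sum_S\pi(S)\le e^{13}N(J+1)$.

We use the following fact about finite reversible chains. For any unit flow $\vartheta$ from a state to a set $G$, the expected time to hit $G$ from that state is at most
$$\Big(\sum_S\pi(S)\Big)\cdot\sum_{\text{edges}}\frac{\vartheta^2}{c}.\tag{1}$$
This is the commute time identity combined with Thomson's principle, after merging $G$ into one vertex [13, Chapters 9–10].

Fix a good $h$. Let $G$ be the set of sequences $S$ of length $m_J$ with $\Delta(\mathcal L(S),h)\le r'$. Draw $m_J$ examples from $p_h$, and let $S_j$ be the prefix of length $m_j$. Let $\mathcal E$ be the event that $\Delta(\mathcal L(S_j),h)\le r_{m_j}$ for all $j\ge1$. By Claim 1(c), $\Pr[\mathcal E]\ge1-Je^{-\Lambda}\ge1/2$.

Conditioned on $\mathcal E$, the prefixes form a path from the root to $G$. Let $\vartheta(S')$ be the conditional probability that this path contains $S'$. This defines a unit flow with $\vartheta(S')\le2n^{-|S'|}p_h(S')$.

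Fix a level $j\geq1$ and write $g=\mathcal L(S_{j-1})$. Let $I$ indicate that $j=1$ or $\Delta(g,h)\le r_{m_{j-1}}$. The flow vanishes on edges where $I=0$, so the edges of level $j$ contribute at most
$$8\,\mathbb E\left[\frac{p_h(S_j)}{\Phi(S_j)}+I\,\frac{p_h(S_j)}{p_g(S_j)}\right]\tag{2}$$
to the last sum in (1). The expectation here is not conditioned on $\mathcal E$.

The first ratio is at most $e^2$ by Claim 1(a). If $B$ is the last batch of $S_j$, the second ratio is
$$\frac{p_h(S_{j-1})}{\Phi(S_{j-1})}\cdot\frac{p_h(B)}{p_g(B)}\le e^2\,\frac{p_h(B)}{p_g(B)}.$$
By Claim 1(d), the mean of $p_h(B)/p_g(B)$ given $S_{j-1}$ is at most $\exp(80\lambda^2b_j\Delta(g,h))$. If $b_j=1$, the exponent is at most 1. If $b_j>1$ and $I=1$, then $b_j\le m_{j-1}/\Lambda^2$ and the exponent is at most $1920/\Lambda\le1$. Hence (2) is at most $8(e^2+e^3)$.

By (1), the expected time to hit $G$ is at most $CNJ^2/2$. Each walk therefore hits $G$ with probability at least $1/2$, and hitting $G$ puts a model within $r'$ of $h$ into $U$. A union bound over the good hypotheses gives failure probability at most $e^\Lambda2^{-3\Lambda}\le e^{-\Lambda}$. ∎

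### A.2 Proof of Lemma 2

Consider one halving, conditioned on the past. For the analysis, replace an abort by setting $\sigma_i=-\alpha_i$ and continuing. The following bound is due to [1, 6]; we include its short proof.

**Claim 2.** *For all $i$ and all vectors $u$, $\mathbb E\,e^{\langle w_i,u\rangle}\le e^{\Gamma\|u\|^2/2}$.*

*Proof.* Put $x=\langle v_i,u\rangle$. Then
$$\langle w_i,u\rangle=\langle w_{i-1},u-xv_i/\Gamma\rangle+(\sigma_i+\alpha_i)x.$$
Given the past, $\sigma_i+\alpha_i$ has mean zero and lies in an interval of length 2. Hoeffding's lemma and induction bound the logarithm of the expectation by
$$\frac{x^2}2+\frac\Gamma2\Big\|u-\frac{xv_i}\Gamma\Big\|^2=\frac\Gamma2\|u\|^2-\frac{x^2}2\Big(1-\frac{\|v_i\|^2}\Gamma\Big).$$
The claim follows from $\|v_i\|^2\le2\le\Gamma$. ∎

By Claim 2, each step aborts with probability at most $2e^{-3\Lambda}$. Also, for any fixed $u$, we have $|\langle w_s,u\rangle|\le\Gamma\|u\|$ except with probability $2e^{-6\Lambda}$.

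Write $Qf$ for the average of a function $f$ on $Q$, and let $Q'$ be the half that is kept. Then
$$Q'f-Qf=\frac1{2s}\sum_i\sigma_i\big(f(z_i)-f(z_i')\big).$$
First take $u$ to be the coordinate vector of $g\in U$. Then take $u=(0,(f(z_i)-f(z_i'))_i)$, which satisfies $\|u\|^2\le4s\,Qf^2$. These choices give
$$|Q'\ell_g-Q\ell_g|\le\frac{\Gamma\sqrt K}{2s},\qquad|Q'f-Qf|\le\Gamma\sqrt{\frac{Qf^2}{s}}.\tag{3}$$

We require (3) in every halving, for all $g\in U$ and all $f$ of the form $\ell_h$, $\ell_h-\ell_{h'}$ or $|\ell_h-\ell_{h'}|$. There are at most $4e^{2\Lambda}$ conditions per halving, and at most $n\le e^\Lambda$ steps in all. So with probability at least $1-e^{-\Lambda}$, they all hold and nothing aborts.

The values of $s$ are $\bar m,2\bar m,\dots,n/2$. Hence $\sum1/(2s)\le1/\bar m$ and $\sum s^{-1/2}\le3.5/\sqrt{\bar m}$. Applying (3) with $f=\ell_h$ shows that every error changes in total by at most $3.5\,\Gamma/\sqrt{\bar m}\le r/2$. The final model is therefore good.

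Now let $h$ be good, and choose $g\in U$ with $\Delta(g,h)\le r'$. By induction on the halvings, the average of $|\ell_h-\ell_g|$ never exceeds $2r'$. Indeed, as long as this holds, (3) bounds its total change by $5\Gamma\sqrt{r'/\bar m}\le r'$. Applying (3) to $\ell_g$ and to $\ell_h-\ell_g$ now gives, for the final set $Q$,
$$|Q\ell_h-\mathrm{err}_P(h)|\le\frac{\Gamma\sqrt K}{\bar m}+5\Gamma\sqrt{\frac{r'}{\bar m}}\le\frac\varepsilon4.$$
This holds both for $\mathcal L(Q)$ and for a minimizer of $\mathrm{err}_P$, which proves the lemma. ∎

### A.3 Hiding the best hypothesis

In our hard instances the domain is finite and all labels are $+1$. We identify a hypothesis with the set of points that it classifies correctly.

The class is $\mathcal H_0\cup\{h^*\}$, where $\mathcal H_0$ and $\mu$ are fixed and $h^*$ is random. A training set *exposes* $h^*$ if $h^*$ makes strictly fewer mistakes on it than every member of $\mathcal H_0$. In that case the learner returns $h^*$. Otherwise it returns the first minimizer in a fixed ordering of $\mathcal H_0$.

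**Claim 3.** *Suppose that each fixed training set of size $m\le T^{1/k}$ exposes $h^*$ with probability at most $\beta m^k$. Then a teacher with time limit $T$ exposes $h^*$ with probability at most $\beta T$.*

*Proof.* Run the teacher with the same coins against the learner for $\mathcal H_0$ alone. The resulting training sets are independent of $h^*$, and their sizes satisfy $\sum m_i^k\le T$. The two runs agree until the first exposure, so a union bound applies. ∎

We build $\mathcal H_0$ from a tree of random sets. Fix constants $D\in\mathbb N$, $\kappa>3$ and $\xi\in(0,1)$, and let $a\to0$. Put $q=\lceil\kappa\ln(1/a)\rceil$ and $t=\lceil3\kappa/\xi\rceil$. The ingredients are as follows.

- A set $X$ of $n$ points, where $a^{-3}\le n\le a^{-\kappa}$.
- A rooted tree of depth $D$ in which nodes of the same level have equally many children. Level $j$ has $N_j$ nodes, and $N_D\le a^{-\kappa}$. We regard each node as being below itself.
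- Densities $\eta_1,\dots,\eta_D\in[a,a^\xi]$.
- A set $B_u\subseteq X$ for each non-root node $u$. We write $C_u$ for the union of these sets along the path from the root to $u$.

The hidden data are a uniformly random leaf $\omega^*$ and an independent random set $A$, which contains each point of $X$ independently with probability $a$. On $X$, the hypothesis $h^*$ is $C_{\omega^*}\cup A$.

Part (c) of the next claim says that $s$ points can effectively test only $O(sq)$ subtrees of a suitable level, even when the points are chosen with full knowledge of the sets $B_u$.

**Claim 4.** *For small $a$, the sets $B_u$ can be chosen so that the following hold.*

*(a) At level $j$ we have $|B_u|\le2\eta_jn$. The sizes $|C_\omega|$ of the leaves differ by at most $an/8$.*

*(b) No set of $t$ points is contained in $B_u$ for $t$ different nodes $u$.*

*(c) Let $u$ be a node, let $s\ge1$ be an integer, and let $j\geq1$ be a level with $\eta_j\ge q\max\{a,sa^2\}$. Let $w:X\to\{0,1,\dots,\lfloor a^{-\kappa}\rfloor\}$ have at most $s$ nonzero values. Then*
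$$\Pr_{\omega^*,A}\Big[\omega^*\text{ is below }u\text{ and }w(C_{\omega^*}\cup A)>\max_{\text{leaves }\omega\text{ below }u}w(C_\omega)\Big]\le\frac{70sq}{N_j}.$$

*Proof.* Put each point in each set of level $j$ independently with probability $\eta_j$. Part (a) holds with probability $1-o(1)$ by Hoeffding's inequality, since $a^2n\ge1/a$. Part (b) fails with probability at most $(Da^{-2\kappa})^ta^{\xi t^2}=o(1)$.

For (c), fix $u,s,j,w$. If $u$ has level at least $j$, the probability is at most $1/N_j$. Otherwise, condition on all the sets outside level $j$. For a node $v$ of level $j$ below $u$, let $Y_v(B)$ be the maximum of $w(C_\omega)$ over the leaves below $v$, when $B_v$ is replaced by $B$. The variables $Y_v=Y_v(B_v)$ are independent.

Put $L=5sq$, and let $y$ be the least nonnegative integer with $\sum_v\Pr[Y_v>y]\le L$. Either $y=0$ or $\sum_v\Pr[Y_v\ge y]>L$. In both cases,
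$$\Pr\big[\max_vY_v<y\big]\le e^{-L}.\tag{4}$$

We compare the laws of $B_v\cup A$ and $B_v$ on the support of $w$. Their likelihood ratio is a product of at most $s$ independent factors $1+\zeta$. Here $\zeta=a(1-\eta_j)/\eta_j$ at a point of $B_v$, and $\zeta=-a$ at any other point. We have $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le a^2/\eta_j$ and $|q\zeta|\le1$. Hence
$$\mathbb E(1+\zeta)^q\le\mathbb E e^{q\zeta}\le1+q^2a^2/\eta_j.$$
So the likelihood ratio has $q$-norm at most $\exp(sqa^2/\eta_j)\le e$.

Define $g_v=\Pr_A[Y_v(B_v\cup A)>y]$, which is a function of $B_v$. By Hölder's inequality, concavity and $N_j\le e^q$,
$$\sum_v\mathbb Eg_v\le e\sum_v\Pr[Y_v>y]^{1-1/q}\le eN_j^{1/q}L^{1-1/q}\le e^2L.$$
The $g_v$ are independent and lie in $[0,1]$, so
$$\Pr\Big[\sum_vg_v>14L\Big]\le\exp\big((e-1)e^2L-14L\big)\le e^{-L}.\tag{5}$$

Outside the events in (4) and (5), the probability in (c) is at most $\sum_vg_v/N_j\le70sq/N_j$. There are $O(e^q)$ pairs $(u,j)$, and at most $e^{3qs}$ functions $w$ for each $s$. Thus (c) fails with probability $O(\sum_{s\ge1}e^{q+3qs-5qs})=o(1)$. ∎

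Fix such sets from now on. We record two consequences.

First, the family $\{B_u\}$ has VC dimension less than $2t$. Otherwise, some $t$ points of a shattered set would lie in $2^t\ge t$ of its members.

Second, (a) gives $|C_\omega|=o(n)$ for every leaf. So with probability $1-o(1)$,
$$|A\setminus C_{\omega^*}|\ge an/2.\tag{6}$$
In both constructions below, (6) implies that $h^*$ is the only hypothesis with excess error at most $\varepsilon$. It then suffices to show that $\beta T=o(1)$ in Claim 3. Averaging over $(\omega^*,A)$ gives a fixed instance on which the teacher succeeds with probability at most $1/10$.

### A.4 Proof of Theorem 2

In this subsection, implied constants depend only on $d,k,\gamma$. Choose $D$ with $(d+2k)/(D+1)<\gamma$. Let $b$ be the largest integer with $b^{-(d+2)/2}>4\varepsilon$, and set
$$\rho=\frac1b,\qquad a=\rho^{d/2},\qquad\theta=a^{1/(D+1)},\qquad\eta_j=\theta^j,\qquad n=\big\lceil a^{-3-d/(d-k+1)}\big\rceil.$$
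The root has $\lfloor(\rho\theta)^{-d}\rfloor$ children, and every other internal node has $\lfloor\theta^{-d}\rfloor$ children. Thus, for $j\geq1$,
$$2^{-D}(\rho\eta_j)^{-d}\le N_j\le(\rho\eta_j)^{-d}=a^{-2}\eta_j^{-d}.$$

We prove the result for the time limit
$$T=\theta^{d+2k}(\rho a^2)^{-k}.$$
For small $\varepsilon$ this exceeds the limit in the theorem, because $\rho a^2=\Theta(\varepsilon^{2(d+1)/(d+2)})$ and $\theta\ge\varepsilon^{1/(D+1)}$. Up to rounding, all these quantities are fixed powers of $a$. So Claim 4 applies with $\xi=1/(D+1)$ and a large constant $\kappa$, chosen so that also $T\le a^{-\kappa}$.

The domain consists of $X$, whose points have mass $\rho/n$ each, and $b-1$ *padding points* of mass $\rho$ each. The class $\mathcal H_0$ has two kinds of members.

- A *tree hypothesis* is correct exactly on the padding points and on $C_\omega\cup F$. Here $\omega$ is a leaf, and $F\subseteq X$ has at most $k-1$ points.
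- A *guard* is correct everywhere except at one padding point.

The hypothesis $h^*$ is correct exactly on the padding points and on $C_{\omega^*}\cup A$. The guards force the teacher to spend most of each training set on padding. The sets $F$ make very small training sets ineffective.

Under (6), $h^*$ is correct on at least $an/2-an/8-k\ge an/4$ more points of $X$ than any tree hypothesis. Its error is at most $\rho(1-a/2)$, while a guard has error $\rho$. So it beats all of $\mathcal H_0$ by at least $\rho a/4>\varepsilon$.

**Claim 5.** *The instance has entropy exponent $d$ and VC dimension $O(1)$.*

*Proof.* By Sauer's lemma, the class has at most $(y+1)^{2tD+k-1}+y+2$ patterns on any $y$ points. Its VC dimension is therefore bounded independently of $\varepsilon$.

For the covering numbers, first consider the tree hypotheses with $F=\emptyset$. Two of them below a common node of level $j<D$ disagree on mass at most $8\rho\eta_{j+1}$. Let $j$ be the least level with $8\rho\eta_{j+1}\le r/2$, or let $j=D$ if there is none. One leaf below each node of level $j$ gives an $r/2$-cover. Either $j=0$ or $\rho\eta_j>r/16$, so this cover has at most $(16/r)^d$ members.

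If $r\ge2k\rho/n$, it is also an $r$-cover of all the tree hypotheses. If $r<2k\rho/n$, we take all the tree hypotheses as centers. By the choice of $n$, their number is at most
$$(\rho a)^{-d}(n+1)^{k-1}\le\big(n/(2k\rho)\big)^d\le r^{-d}.$$

The guards need one center if $r\ge2\rho$, and fewer than $2/r$ centers otherwise. Adding $h^*$ gives $\mathcal N(r)\le(16/r)^d+2/r+1\le(30/r)^d$. ∎

**Claim 6.** *A fixed training set of size $m\le T^{1/k}$ exposes $h^*$ with probability $O\big(q^{d+1}\theta^{-d}(\rho a^2m)^k\big)$.*

*Proof.* If some padding point is absent, its guard makes no mistakes and there is no exposure. So assume $m\ge b-1$, which gives $\rho m\ge1/2$.

Let $w$ give the multiplicities of the points of $X$ in the training set, and let $W$ be its support. Put
$$s=\lceil8\rho m\rceil+4Dt+8k=O(\rho m).$$
Some guard makes at most $m/(b-1)\le s/4$ mistakes. Exposure therefore requires $|W\setminus(C_{\omega^*}\cup A)|\le s/4$.

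*Step 1: infeasible leaves.* Call a leaf $\omega$ *feasible* if $|W\setminus C_\omega|\le s/2$. If $\omega^*$ is not feasible, exposure requires $A$ to contain at least half of a fixed set of $y>s/2\ge4k$ points. This has probability at most $2^ya^{y/2}\le(4a)^{2k}$, which is within the claimed bound.

*Step 2: feasible leaves lie in few subtrees.* We find $O(1)$ nodes $u$ with $|W\setminus C_u|\le s$ such that every feasible leaf is below one of them. Start with the root.

Suppose that a current node $u$ has a residual set $R=W\setminus C_u$ with $|R|>s$. A feasible leaf below $u$ covers at least half of $R$. So its path contains a strict descendant $v$ of $u$ with $|B_v\cap R|\ge|R|/(2D)$.

Since $|R|\ge4Dt$, each such $B_v$ contains at least a $(4D)^{-t}$ fraction of the $t$-subsets of $R$. By Claim 4(b), there are at most $t(4D)^t$ such nodes $v$. Replace $u$ by them. Each replacement increases the depth, so the process ends with at most $(t(4D)^t)^D$ nodes.

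*Step 3: exposure within one subtree.* We have $a\le\theta^2$ and $sa^2=O(\rho a^2T^{1/k})=O(\theta^2)$. So level 1 satisfies the condition of Claim 4(c). Let $j$ be the deepest level that satisfies it. Then
$$\eta_j\le q\max\{a,sa^2\}/\theta.\tag{7}$$
For $j<D$ this follows from maximality, and for $j=D$ it follows from $\eta_D=a/\theta$.

Fix a node $u$ from Step 2 and put $R=W\setminus C_u$. For $F\subseteq R$, let $E_F$ be the event in Claim 4(c) for the node $u$ and the restriction of $w$ to $R\setminus F$. This event is independent of the event $F\subseteq A$.

Suppose that $\omega^*$ is below $u$ and that $h^*$ is exposed. Then $|A\cap R|\ge k$, since otherwise the tree hypothesis $C_{\omega^*}\cup(A\cap R)$ ties with $h^*$. Moreover, $E_F$ holds for every $F\subseteq A\cap R$ with $|F|\le k-1$. Indeed, $h^*$ strictly beats $C_\omega\cup F$ for every leaf $\omega$ below $u$, and both hypotheses are correct on $C_u\cup F$.

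The probability that $\omega^*$ is below $u$ and $h^*$ is exposed is therefore at most
$$\min\Big\{\Pr[E_\emptyset],\ \sum_{F\subseteq R,\ |F|=k-1}a^{k-1}\Pr[E_F]\Big\}\le\min\{1,sa\}^{k-1}\cdot\frac{70sq}{N_j}.$$
By (7) and the lower bound on $N_j$, this is at most
$$O(q^{d+1}\theta^{-d})\cdot sa^2\cdot\min\{1,sa\}^{k-1}\max\{a,sa^2\}^{d}.$$
Now use $d>k-1$, $\max\{a,sa^2\}\le1$ and the identity $\min\{1,sa\}\max\{a,sa^2\}=sa^2$. The bound becomes $O(q^{d+1}\theta^{-d}(sa^2)^k)$. Summing over the $O(1)$ nodes and using $s=O(\rho m)$ proves the claim. ∎

Claim 3 now applies with $\beta T=O(q^{d+1}\theta^{2k})$. This tends to zero, because $q$ is logarithmic in $1/a$ and $\theta$ is a positive power of $a$. Theorem 2 follows. ∎

### A.5 Proof of Theorem 3

Use Claim 4 with
$$D=1,\quad a=5\varepsilon,\quad\kappa=2k+2,\quad\xi=\frac{3\kappa}{\lfloor V/2\rfloor},\quad\eta_1=a^\xi,\quad n=\lceil a^{-3}\rceil,\quad N_1=\lceil a^{-2k}\rceil.$$
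Then $t=\lfloor V/2\rfloor$ and $\xi\le24k/(V-1)<30k/V\le1$.

Let $\mu$ be uniform on $X$, let $\mathcal H_0=\{B_u\}$, and let $h^*=B_{\omega^*}\cup A$. Adding one hypothesis raises the VC dimension by at most one, so the class has VC dimension at most $2t\le V$. Under (6), $h^*$ beats every other hypothesis by at least $3a/8>\varepsilon$.

Let $T=(a^{\xi-2}/q)^k$, which exceeds $\varepsilon^{-2k+30k^2/V}$ for small $\varepsilon$. For a training set of size $m\le T^{1/k}$, Claim 4(c) applies at the root with $s=m$. It bounds the probability of exposure by $70mq/N_1\le70qa^{2k}m^k$. In Claim 3 we therefore have $\beta T\le70qa^{k\xi}=o(1)$, as required. ∎
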